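\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\dd}{\,{\rm d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Concentration Bounds for High Sensitivity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nissim and Stemmer~\cite{NS17} proved that a function $f$ of $n$ independent examples is concentrated whenever the change caused by resampling one example has a small tail expectation. Their theorem uses this tail expectation at one threshold. A refinement of it adds a condition that must hold for every database, and they asked whether that restriction is needed.

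We determine, up to universal constants, the best concentration bound that follows from the tail expectations at all thresholds. The answer is an explicit formula, with matching upper and lower bounds for every tail, every $n$, and every failure probability $\delta\le1/20$. For example, if the changes have bounded $p$-th moments, $p>2$, then the optimal deviation is of order $(n/\delta)^{1/p}+\delta^{-1/p}\sqrt{n/\ln(1/\delta)}$, whereas moment inequalities give $\delta^{-1/p}\sqrt n$. We also show that the worst-case condition of~\cite{NS17} cannot be replaced by its average, but can be replaced by a tail condition.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} protects an adaptive analyst from overfitting~\cite{DFHPRR15,BNSSSU16}, and Steinke and Ullman~\cite{SU17} turned this fact into a method for proving tail bounds such as McDiarmid's Inequality. Nissim and Stemmer~\cite{NS17} carried the method over to functions whose worst-case sensitivity is large or infinite.

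To describe their result, let $\DDD$ be a distribution over a domain $X$, let $f:X^n\to\R$, and write $f(\DDD^n)$ for the mean of $f(S)$ when $S\sim\DDD^n$. Let $S^{(i\leftarrow z)}$ be the database obtained by writing $z$ in position $i$ of $S$. For independent $S\sim\DDD^n$ and $z\sim\DDD$, put
$$\partial_if=f(S)-f\big(S^{(i\leftarrow z)}\big).$$

\begin{theorem}[\cite{NS17}]\label{thm:NS}
Let $0<\tau\le\lambda$ and $\Delta,\eps>0$. Assume that for all $i\in[n]$,
\begin{align}
&\E\big[|\partial_if|\cdot\1\{|\partial_if|>\lambda\}\big]\le\Delta,\label{eq:tail}\\
&\E_{y,z\sim\DDD}\Big[\big|f(S^{(i\leftarrow y)})-f(S^{(i\leftarrow z)})\big|\cdot\1\big\{|f(S^{(i\leftarrow y)})-f(S^{(i\leftarrow z)})|\le\lambda\big\}\Big]\le\tau\quad\text{for all }S\in X^n.\label{eq:head}
\end{align}
If $n$ is at least a constant multiple of $\frac{\lambda}{\eps\min\{1,\eps\}\tau}\ln\frac{\tau\min\{1,\eps\}}{\Delta}$, then
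$$\Pr_{S\sim\DDD^n}\big[|f(S)-f(\DDD^n)|\ge18\eps\tau n\big]<\frac{14\Delta}{\eps\tau}.$$
\end{theorem}

Condition~(\ref{eq:head}) is automatic for $\tau=\lambda$. In that case the theorem assumes nothing about any particular database, and only looks at how $\partial_if$ is distributed. Two questions remain. What is the best bound that follows from such distributional information? And, as asked in~\cite{NS17}, must~(\ref{eq:head}) hold for every $S$? This article answers both.

\subsection{Conditional Moments, Martingales, and Log-Sobolev Inequalities}

Many extensions of McDiarmid's Inequality control the effect of one entry \emph{uniformly over the values of the other entries}. This is the setting of Kontorovich~\cite{Kon14} and Maurer and Pontil~\cite{MP21} for light tails, and of Li and Liu~\cite{LL24}, Lei et al.~\cite{LBHW26}, and Eshima et al.~\cite{EEP26} for heavy tails. Birrell~\cite{Bir26} permits a structured dependence on other entries, while Kutin~\cite{Kut02}, Warnke~\cite{War16}, and Combes~\cite{Com15} assume bounded differences outside a bad event. Hypotheses that are uniform in the other entries are stronger than ours. They give stronger conclusions, which by our lower bound can fail when only the distribution of $\partial_if$ is controlled.

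When only that distribution is known, the main tools besides Theorem~\ref{thm:NS} are martingale inequalities~\cite{Bur73,LV01} and the moment inequalities of Boucheron, Bousquet, Lugosi, and Massart~\cite{BBLM05}. If $\E|\partial_if|^p\le1$ for some $p>2$, they bound the $L^p$ norm of $f(S)-f(\DDD^n)$ by $O_p(\sqrt n)$, and hence bound the deviation by $O_p(\delta^{-1/p}\sqrt n)$ with probability $1-\delta$. For general martingales this is tight: multiply a simple random walk by an independent factor that equals $\Theta(\delta^{-1/p})$ with probability $\Theta(\delta)$ and is zero otherwise. We will see that it is not tight for functions of independent variables.

On Gaussian space and on the uniform cube, a logarithmic gain over such bounds comes from log-Sobolev and isoperimetric inequalities~\cite{Gro75,Tal93,DL08}. Mart\'in and Milman~\cite{MM09} give sharp Gaussian versions in terms of the decreasing rearrangement of the gradient, and our formula is in the same spirit. However, the log-Sobolev constant of a product space deteriorates as its smallest atom shrinks. Global hypercontractivity~\cite{KLLM21,KLM23} avoids this loss for functions on which no small set of coordinates has much effect. We make no assumption of either kind.

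\subsection{Our Results}

\paragraph{Notation.} Throughout, $0<\delta\le1/20$ and $L=\ln(1/\delta)$. We write $a_+=\max\{a,0\}$, and $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. All functions and sets are measurable.

\medskip
A \emph{profile} is a nonincreasing integrable function $\Lambda:(0,1]\to[0,\infty)$. Random variables $\zeta_1,\dots,\zeta_n$ are \emph{dominated by} $\Lambda$ if
$$\frac1n\sum_{i\in[n]}\E\big[(|\zeta_i|-s)_+\big]\le\int_0^1(\Lambda(u)-s)_+\dd u\qquad\text{for all }s\ge0.$$
We call $f$ \emph{$\Lambda$-sensitive} (with respect to $\DDD$) if $\partial_1f,\dots,\partial_nf$ are dominated by $\Lambda$. This is a version of~(\ref{eq:tail}) imposed at every threshold. It holds, for instance, if $\Pr[|\partial_if|>\Lambda(u)]\le u$ for all $i$ and $u$. Every integrable $f$ is $\Lambda$-sensitive when $\Lambda$ is the upper quantile function of $|\partial_if|$ for a uniformly random $i$. Define
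$$
\Phi(\Lambda,\delta)=
\underbrace{\frac n\delta\int_0^{\delta/n}\Lambda(u)\dd u}_{\Phi_1}
+\underbrace{\left(\frac{n}{\delta L}\int_{\delta/n}^{\delta}\Lambda(u)^2\dd u\right)^{1/2}}_{\Phi_2}
+\underbrace{\frac{n}{L+\sqrt{nL}}\int_\delta^1\frac{\Lambda(u)}{u}\dd u}_{\Phi_3}.
$$

\begin{theorem}[part 1]\label{thm:main}
There are universal constants $c,C>0$ such that the following hold for every $n\ge1$, every $0<\delta\le1/20$, and every profile $\Lambda$.
\begin{enumerate}
\item[(a)] For every distribution $\DDD$ and every $\Lambda$-sensitive function $f$,
$$\Pr_{S\sim\DDD^n}\big[f(S)-f(\DDD^n)>C\cdot\Phi(\Lambda,\delta)\big]\le\delta.$$
\item[(b)] There are a distribution $\DDD$ and a $\Lambda$-sensitive function $f$, symmetric in its $n$ arguments, with
$$\Pr_{S\sim\DDD^n}\big[f(S)-f(\DDD^n)\ge c\cdot\Phi(\Lambda,\delta)\big]>\delta.$$
\end{enumerate}
\end{theorem}

Applying (a) to $-f$ bounds the lower tail. The three terms describe three ways to deviate: by one large change, by many changes that all occur on an event of probability about $\delta$, or by a gradual climb through less and less likely events. For a constant profile $\Lambda\equiv\lambda$ we get $\Phi=\Theta(\lambda\min\{\sqrt{nL},n\})$, as in McDiarmid's Inequality.

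Item (b) implies that Theorem~\ref{thm:NS} becomes false if~(\ref{eq:head}) is only required on average over $S$ (Section~\ref{sec:average}). Still, no worst-case bound is needed. It is enough to control the tail of the random quantity $\sigma_i(S)\ge0$ given by
$$\sigma_i(S)^2=\E_{y,z\sim\DDD}\Big[\big|f(S^{(i\leftarrow y)})-f(S^{(i\leftarrow z)})\big|^2\cdot\1\big\{|f(S^{(i\leftarrow y)})-f(S^{(i\leftarrow z)})|\le\lambda\big\}\Big].$$

{
\renewcommand{\thetheorem}{\ref{thm:main}}
\begin{theorem}[part 2]
Assume~(\ref{eq:tail}), and assume that for $S\sim\DDD^n$ the variables $\sigma_1(S),\dots,\sigma_n(S)$ are dominated by a profile $\Sigma$. Then for every $r\ge2$,
$$\Pr_{S\sim\DDD^n}\left[f(S)-f(\DDD^n)>C\left(\frac{n\Delta}{\delta}+\lambda+\frac{\lambda L}{\ln r}+\sqrt r\cdot\Phi(\Sigma,\delta)\right)\right]\le\delta.$$
\end{theorem}
\addtocounter{theorem}{-1}
}

Up to constants, Theorem~\ref{thm:NS} follows from the case $\Sigma\equiv\sqrt{\lambda\tau}$ (Appendix~\ref{sec:recover}). We have not optimized the constants, and we claim optimality only for part~1. The proofs of the upper bounds apply unchanged to independent entries with different distributions.

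Section~\ref{sec:upper} proves item (a), Section~\ref{sec:applications} works out examples, and Section~\ref{sec:lower} proves item (b). Part~2 is proved in the appendix.

\section{Preliminaries}

\subsection{Averaging Operators}

We write $S=(x_1,\dots,x_n)$, and $\E[g]$ for the mean of $g:X^n\to\R$ under $\DDD^n$. For $I\subseteq[n]$, let $P_Ig$ be the function obtained by integrating out the entries in $I$. Put $P_i=P_{\{i\}}$, and let $P_0$ be the identity. These operators commute, do not increase the supremum of a function, and satisfy $\E[g\cdot P_Ig']=\E[P_Ig\cdot g']$.

If all the $\partial_if$ are integrable then so is $f$, by replacing the entries one at a time and using Fubini's theorem. This is the case under either part of Theorem~\ref{thm:main}.

\subsection{Rearrangements}

For a random variable $Y\ge0$, let $Y^*$ be the nonincreasing function on $(0,1]$ that has the same distribution as $Y$. We use three classical facts.

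\begin{theorem}[Hardy and Littlewood; see {\cite[Chapter 2]{BS88}}]\label{thm:HL}
Let $Y,Y'\ge0$ be integrable.
\begin{enumerate}
\item[(i)] $\E[YY']\le\int_0^1Y^*(Y')^*$.
\item[(ii)] $\int_0^uY^*=\max\{\E[Y\zeta]:0\le\zeta\le1,\ \E\zeta\le u\}=\min_{s\ge0}\{su+\E(Y-s)_+\}$ for $0<u\le1$.
\item[(iii)] If finite measures $\mu,\mu'$ on $(0,1]$ satisfy $\mu((0,u])\le\mu'((0,u])$ for all $u$, then $\int g\dd\mu\le\int g\dd\mu'$ for every nonincreasing $g\ge0$.
\end{enumerate}
\end{theorem}

We view a family $\zeta=(\zeta_1,\dots,\zeta_n)$ of functions on $X^n$ as the single random variable $\zeta_i(S)$, with $i$ uniform and $S\sim\DDD^n$. In particular $\|\zeta\|_2^2=\frac1n\sum_i\E[\zeta_i^2]$. If $\zeta$ is dominated by $\Lambda$, then (ii) gives $\int_0^u|\zeta|^*\le\int_0^u\Lambda$ for all $u$. By (i) and (iii), every bounded family $V\ge0$ then satisfies
\begin{equation}\label{eq:HL}
\frac1n\sum_{i\in[n]}\E\big[V_i|\zeta_i|\big]\le\int_0^1V^*(u)\Lambda(u)\dd u.
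\end{equation}

\section{Concentration Bounds via Resampling}\label{sec:upper}

Suppose that $f$ exceeds its mean by $t$ on an event $A$ of probability $\delta$. If we start from a database in $A$ and resample all its entries, one at a time, then on average $f$ must fall by at least $t$. We bound this fall in two steps.
\begin{enumerate}
\item We arrange the resampling so that the density of the current database shrinks by a constant factor every $O(n/L)$ moves. A random order alone does not achieve this, since $A$ may be determined by one entry. We show that one extra move at the start is always enough, if we may discard part of $A$.
\item We show that the expected fall of $f$ along such a path is $O(\Phi)$.
\end{enumerate}
Moving a conditioned measure back to the product measure is the idea behind Marton's transportation method~\cite{Mar86}. Step~1 can be read as a pointwise counterpart of the Han--Shearer entropy inequalities (see~\cite{CGFS86}). The proof does not use differential privacy.

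\subsection{Definitions}

\paragraph{Notation.} Let $\theta=L/n$, $\alpha=\theta/48$, and $B=48/\delta$. We use $\pi$ for a uniformly random permutation of $[n]$, and $I_j=\{\pi(1),\dots,\pi(j)\}$, with $I_0=\emptyset$.

\begin{definition}
Let $A\subseteq X^n$ have probability $\delta$. A \emph{spreading} of $A$ assigns to each $\pi$ functions $\omega_0,\dots,\omega_n:X^n\to[0,1]$ such that
$$\sum_{b=0}^n\omega_b\le\1_A,\qquad \E_\pi\sum_{b=0}^n\E[\omega_b]\ge\frac\delta4,$$
and such that for all $\pi$ and all $0\le j\le n$, pointwise,
\begin{equation}\label{eq:decay}
G_j\triangleq\frac1\delta\sum_{b=0}^nP_{I_j}P_b\,\omega_b\le Be^{-\alpha j}.
\end{equation}
\end{definition}

Here $\omega_b(S)$ is the probability that the extra move resamples entry $b$ of $S$, where $b=0$ means no move. The function $G_j$ is the resulting density after $j$ further moves. Note that $G_j=P_{\pi(j)}G_{j-1}$, that $\E[G_j]\le1$, and that $G_n$ is constant.

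\subsection{Spreading a Rare Event}

\begin{lem}[Spreading]\label{lem:spread}
Every event of probability $\delta$ has a spreading.
\end{lem}

We need a claim about random subsets of a fixed list of numbers. It is an application of Chebyshev's inequality, carried out in Appendix~\ref{sec:subsets}.

\begin{claim}\label{claim:subsets}
Let $\ell_1,\dots,\ell_n>0$ have product $e^L$. Set
$$\Gamma=1+\frac1L\sum_{i\in[n]}(\sqrt{\ell_i}-1)^2,\qquad\kappa=\ln(8\Gamma),\qquad k_i=\min\Big\{\kappa,\ \ln\frac{1+\ell_i}{2}\Big\}.$$
With probability at least $1/2$ over $\pi$, every $j\in\{1,2,4,\dots\}$ with $j\le n$ and $\theta j\ge24\kappa$ satisfies $\sum_{i\in I_j}k_i\ge\theta j/8$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $h_i=P_{\{i+1,\dots,n\}}\1_A$, so that $h_0=\delta$ and $h_n=\1_A$. Let $\ell_i=h_i/h_{i-1}$, with $\ell_i=1$ where $h_{i-1}=0$. Then $\ell_i$ depends only on $x_1,\dots,x_i$, and $P_i\ell_i=1$. Almost everywhere on $A$, all the $h_i$ are positive and $\prod_i\ell_i=e^L$.

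Put $q_i=P_i[(\sqrt{\ell_i}-1)^2]$, a function of $x_1,\dots,x_{i-1}$. Since $(\sqrt y-1)^2\le y\ln y-y+1$ for $y\ge0$,
$$\sum_i\E[\1_Aq_i]=\sum_i\E[h_{i-1}q_i]\le\sum_i\E[h_{i-1}\ell_i\ln\ell_i]=\sum_i\E[\1_A\ln\ell_i]=\delta L.$$
Let $A'$ consist of the points of $A$ at which all the $h_i$ are positive and $\sum_iq_i\le2L$. By Markov's inequality, $\Pr[A']\ge\delta/2$. Define
$$\phi_0=1,\qquad\phi_b=\frac{(\sqrt{\ell_b}-1)^2}{L}\cdot\1\{q_1+\dots+q_b\le2L\}\quad\text{for }b\in[n].$$
The indicator does not depend on $x_b$. Hence, at every point of $X^n$,
\begin{equation}\label{eq:three}
\sum_{b=0}^nP_b\phi_b=1+\frac1L\sum_{b=1}^nq_b\cdot\1\{q_1+\dots+q_b\le2L\}\le3.
\end{equation}

For $S\in A'$, define $\Gamma,\kappa,k_i$ from $\ell_1(S),\dots,\ell_n(S)$ as in Claim~\ref{claim:subsets}, and note that $\Gamma=\sum_b\phi_b$. Call $(S,\pi)$ \emph{good} if $S\in A'$ and the conclusion of the claim holds. Set $\omega_b=\phi_b/\Gamma$ on good pairs and $\omega_b=0$ elsewhere. Then $\sum_b\omega_b$ is the indicator of being good, an event of probability at least $\delta/4$. It remains to verify~(\ref{eq:decay}). For $j=0$ it follows from~(\ref{eq:three}), as $\Gamma\ge1$.

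Next let $j$ be a power of two, and let $I=I_j$. For $K\subseteq[n]$ write $R_K=\prod_{i\in K}\frac{1+\ell_i}{2}$. Consider a good pair and any $b$. If $\theta j<24\kappa$, then $1/\Gamma=8e^{-\kappa}\le8e^{-\theta j/24}$. Otherwise,
$$e^{\theta j/8}\le\exp\Big(\sum_{i\in I}k_i\Big)\le e^\kappa R_{I\setminus\{b\}}=8\Gamma R_{I\setminus\{b\}}.$$
Combining the two cases, at every point of $X^n$ we have
\begin{equation}\label{eq:omega}
\omega_b\le8e^{-\theta j/24}\,\phi_b\,\big(1+R_{I\setminus\{b\}}\big).
\end{equation}

The factor $\frac{1+\ell_i}2$ depends only on $x_1,\dots,x_i$ and averages to $1$ over $x_i$. So integrating out the entries in decreasing order of index shows that $P_IR_I=1$, and that for $b\in[n]$,
$$P_IP_b\big[\phi_bR_{I\setminus\{b\}}\big]=P_I\big[(P_b\phi_b)R_{I\cap[b-1]}\big]=P_I\big[(P_b\phi_b)R_I\big].$$
The first and last expressions also agree for $b=0$. By~(\ref{eq:omega}) and~(\ref{eq:three}),
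$$\delta G_j\le8e^{-\theta j/24}\,P_I\Big[(1+R_I)\sum_{b=0}^nP_b\phi_b\Big]\le48e^{-\theta j/24}.$$
For general $j\ge1$, let $j'>j/2$ be the largest power of two not exceeding $j$. Then $\sup G_j\le\sup G_{j'}\le Be^{-\theta j/48}$.
\end{proof}

\subsection{Expectation Bound}

Fix a spreading, and write $g_j=G_{j-1}-G_j$ and $\hat G_j=\max\{G_{j-1},G_j\}$. We call functions $\xi_1,\dots,\xi_n$ on $X^n$, depending on $\pi$, \emph{admissible} if for every $\pi$ and $j$ there is a function $w_j$ with
\begin{equation}\label{eq:admissible}
0\le\xi_j\le w_j\le B,\qquad\E[w_j]\le2,\qquad\E\bigg[\frac{\xi_j^2}{w_j+\eta}\bigg]\le\E\bigg[\frac{g_j^2}{\hat G_j+\eta}\bigg]\quad\text{for all }\eta>0.
\end{equation}
For part~1 we only need $\xi_j=|g_j|$, which is admissible with $w_j=\hat G_j$.

\begin{lem}[Expectation Bound]\label{lem:expectation}
If $\xi_1,\dots,\xi_n$ are admissible, and $\zeta_1,\dots,\zeta_n:X^n\to\R$ are dominated by $\Lambda$ and do not depend on $\pi$, then
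$$\E_\pi\sum_{j=1}^n\E\big[\xi_j|\zeta_{\pi(j)}|\big]\lesssim\Phi(\Lambda,\delta).$$
\end{lem}

\begin{proof}
Let $V_i=n\,\E_\pi[\xi_{\pi^{-1}(i)}]$. Then $0\le V\le nB$, and for every family $\chi\ge0$,
$$\E_\pi\sum_j\E[\xi_j\chi_{\pi(j)}]=\frac1n\sum_i\E[V_i\chi_i].$$
By~(\ref{eq:HL}) it suffices to show that $\int_0^1V^*\Lambda\lesssim\Phi$. We estimate $V$ by testing it against families $\chi$, splitting the sum over $j$ at an index $0\le m\le n$.

\medskip\noindent\emph{Late moves.}
Multiplying the last inequality in~(\ref{eq:admissible}) by $\eta$ and letting $\eta\to\infty$ gives $\E[\xi_j^2]\le\E[g_j^2]=\E[G_{j-1}^2]-\E[G_j^2]$. Also $\E[G_j^2]\le Be^{-\alpha j}$ by~(\ref{eq:decay}). With $a_j=e^{\alpha(j-m-1)/2}$, summation by parts yields
$$\sum_{j>m}a_j\E[\xi_j^2]\le\E[G_m^2]+\sum_{m<j<n}(a_{j+1}-a_j)\E[G_j^2]\le2Be^{-\alpha m}.$$
Moreover $\sum_{j>m}1/a_j\le1+2/\alpha$, and each $\pi(j)$ is uniform. By Cauchy--Schwarz,
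\begin{equation}\label{eq:late}
\E_\pi\sum_{j>m}\E[\xi_j\chi_{\pi(j)}]\le\sqrt{2Be^{-\alpha m}(1+2/\alpha)}\cdot\|\chi\|_2.
\end{equation}
Taking $m=0$ and $\chi=V$, we get
\begin{equation}\label{eq:L2}
\|V\|_2\lesssim\sqrt{(1+1/\theta)/\delta}.
\end{equation}

\medskip\noindent\emph{Early moves.}
Let $\delta\le u\le1$ and $J=\ln(u/\delta)$, and let $0\le\chi\le1$ have mean at most $u$. Put $\eta=1/u$ and $\psi(x)=(x+\eta)\ln(1+x/\eta)-x$. For $x\ge0$ we have $0\le\psi(x)\le x\ln(1+x/\eta)$ and $\psi''(x)=1/(x+\eta)$. By Taylor's theorem,
$$\psi(G_{j-1})-\psi(G_j)-\psi'(G_j)g_j\ge\frac{g_j^2}{2(\hat G_j+\eta)}.$$
The term $\psi'(G_j)g_j$ has mean zero, because $P_{\pi(j)}g_j=0$ and $G_j$ does not depend on $x_{\pi(j)}$. Summing over $j$ and using~(\ref{eq:admissible}),
$$\sum_j\E\bigg[\frac{\xi_j^2}{w_j+\eta}\bigg]\le2\,\E[\psi(G_0)]\le2\ln(1+Bu)\le2(J+4).$$
For each $j$ we also have $\E_\pi\E[(w_j+\eta)\chi_{\pi(j)}^2]\le2+\eta u=3$. Cauchy--Schwarz, together with the direct bound $\E[\xi_j]\le2$, gives
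\begin{equation}\label{eq:early}
\E_\pi\sum_{j\le m}\E[\xi_j\chi_{\pi(j)}]\le\min\Big\{2m,\ \sqrt{6m(J+4)}\Big\}.
\end{equation}

Choose $m=\min\{n,\lceil J/\alpha\rceil\}$. The late moves contribute nothing if $m=n$, and otherwise contribute $O(\sqrt{1+1/\theta})$, by~(\ref{eq:late}) and $\|\chi\|_2^2\le u$. By~(\ref{eq:early}), the early moves contribute $O(1+J/\theta)$ if $\theta\ge1$, and $O((1+J)/\sqrt\theta)$ if $\theta<1$. So Theorem~\ref{thm:HL}(ii) gives
\begin{equation}\label{eq:sets}
\int_0^uV^*\lesssim1+\frac1{\sqrt\theta}+\frac{\ln(u/\delta)}{\theta+\sqrt\theta}\qquad\text{for all }\delta\le u\le1.
\end{equation}

\medskip\noindent\emph{The three ranges.}
Note that $\Lambda(\delta)\le\Lambda(\delta/n)\le\Phi_1$. First, $V\le nB$ gives $\int_0^{\delta/n}V^*\Lambda\le48\Phi_1$. Second, by~(\ref{eq:L2}),
$$\int_{\delta/n}^\delta V^*\Lambda\lesssim\bigg(\frac{1+1/\theta}{\delta}\int_{\delta/n}^\delta\Lambda^2\bigg)^{1/2}\le\Lambda(\delta/n)+\Phi_2\le\Phi_1+\Phi_2.$$
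Third, the right side of~(\ref{eq:sets}) is the distribution function of a measure on $[\delta,1]$ with an atom at $\delta$. By Theorem~\ref{thm:HL}(iii),
$$\int_\delta^1V^*\Lambda\lesssim\Big(1+\frac1{\sqrt\theta}\Big)\Lambda(\delta)+\Phi_3.$$
If $n\ge2$ then $\Lambda(\delta)/\sqrt\theta\le\sqrt2\,\Phi_2$, and if $n=1$ then $\theta\ge1$. In both cases the last display is $O(\Phi)$.
\end{proof}

\subsection{High Probability Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1(a)]
We may assume that $f(\DDD^n)=0$. Let $t>0$ satisfy $\Pr[f(S)\ge t]\ge\delta$. We must show that $t\lesssim\Phi$. Attach to each example an independent uniform number in $[0,1]$, which $f$ ignores. The space is now atomless, so there is an event $A$ of probability exactly $\delta$ on which $f\ge t$. Take a spreading of $A$, and let $d_i=f-P_if$. Then
$$\frac t4\le\frac1\delta\,\E_\pi\sum_{b=0}^n\E[\omega_bf]=\frac1\delta\,\E_\pi\sum_{b=1}^n\E[\omega_bd_b]+\E_\pi\E[G_0f].$$
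For every $s\ge0$ we have $\omega_bd_b\le s\omega_b+(|d_b|-s)_+$. Since $G_n$ is constant and $P_{\pi(j)}g_j=0$, we also have $\E[G_0f]=\sum_j\E[g_jf]=\sum_j\E[g_jd_{\pi(j)}]$. Therefore
\begin{equation}\label{eq:master}
\frac t4\le s+\frac1\delta\sum_{i=1}^n\E\big[(|d_i|-s)_+\big]+\E_\pi\sum_{j=1}^n\E[g_jd_{\pi(j)}].
\end{equation}
As $d_i=\E_z[\partial_if]$, Jensen's inequality shows that $d_1,\dots,d_n$ are dominated by $\Lambda$. For $s=\Lambda(\delta/n)$, the first two terms on the right sum to at most $s+\frac n\delta\int_0^{\delta/n}(\Lambda-s)=\Phi_1$. The last term is $O(\Phi)$ by Lemma~\ref{lem:expectation} with $\xi_j=|g_j|$.
\end{proof}

\section{Applications}\label{sec:applications}

We now evaluate $\Phi$ for three kinds of profiles, taking $n\ge2$. In the first two examples, $\frac1u\int_0^u\Lambda$ is at most a constant multiple of $\Lambda(u)$. By Theorem~\ref{thm:HL}(ii), being $\Lambda$-sensitive is then equivalent, for symmetric $f$ and up to rescaling, to the stated tail assumption. So the resulting bounds are optimal under that assumption too.

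\subsection{Example: Subgaussian Sensitivity}

Assume that $\Pr[|\partial_if|>s]\le2e^{-s^2/2}$ for all $i$ and $s>0$, so that we can take $\Lambda(u)=\sqrt{2\ln(2/u)}$. Then $\Phi_1=O(\sqrt{L+\ln n})$, $\Phi_2=O(\sqrt n)$, and $\Phi_3=\Theta(\min\{L\sqrt n,n\sqrt L\})$. Hence
$$\Pr\big[|f(S)-f(\DDD^n)|\ge t\big]\le\begin{cases}2e^{-\Omega(t/\sqrt n)},&t\le n^{3/2},\\[2pt]2e^{-\Omega(t^2/n^2)},&t>n^{3/2}.\end{cases}$$
The exponent obtained in~\cite{NS17} is the same in the first range, and is $t^{2/3}$ in the second. Nissim and Stemmer note that their bound is weaker than the bound $2e^{-\Omega(t^2/n)}$ that Kontorovich~\cite{Kon14} proves under a uniform assumption. Item (b) shows that this gap cannot be closed using the distribution of $\partial_if$ alone.

\subsection{Example: Finite Moments and Infinite Variance}

Let $p>1$, and assume that $\Pr[|\partial_if|>s]\le s^{-p}$ for all $i$ and $s>0$. With $\Lambda(u)=u^{-1/p}$ we have $\Phi_1=\frac p{p-1}(n/\delta)^{1/p}$ and $\Phi_3\le p\,\delta^{-1/p}\sqrt{n/L}$. Computing $\Phi_2$, we find that up to factors depending on $p$ the optimal deviation is
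$$\begin{cases}(n/\delta)^{1/p},&1<p<2,\\[2pt]
\sqrt{n/\delta}\cdot\big(1+\sqrt{\ln(n)/L}\big),&p=2,\\[2pt]
(n/\delta)^{1/p}+\delta^{-1/p}\sqrt{n/L},&p>2.\end{cases}$$

The case $p=2$ covers the infinite variance example of~\cite{NS17}. There, a deviation of $t$ is shown to have probability $\tilde O(n^{3/2}/t^2)$, and $\tilde O(\max\{n^2/t^3,n/t^2\})$ with the help of~(\ref{eq:head}). Without~(\ref{eq:head}), we get $O(n\ln(n)/t^2)$ for all $t$, and $O(n/t^2)$ for $t\ge n^{0.51}$.

For $p>2$ the bound applies whenever $\E|\partial_if|^p\le1$. It improves on the deviation $\delta^{-1/p}\sqrt n$ given by moment inequalities by a factor of order $\min\{\sqrt L,n^{1/2-1/p}\}$. It is also optimal under the moment assumption. Indeed, for $\Lambda=v^{-1/p}\1_{(0,v]}$, a symmetric $\Lambda$-sensitive function has $|\partial_if|\le v^{-1/p}$ almost surely and $\E|\partial_if|\le v^{1-1/p}$, so $\E|\partial_if|^p\le1$. Item (b) with $v=\delta/n$ and with $v=\delta$ gives the two terms.

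\subsection{Example: Small Sensitivity on Average}\label{sec:average}

Let $0<\tau\le\lambda$, let $v=\tau/\lambda$, and let $\Lambda=\lambda\1_{(0,v]}$. A symmetric $f$ is $\Lambda$-sensitive exactly when $|\partial_if|\le\lambda$ almost surely and $\E|\partial_if|\le\tau$. In other words, (\ref{eq:tail}) holds for every $\Delta>0$, and~(\ref{eq:head}) holds on average over $S$. For $L\le n$, the optimal deviation is of order
$$\lambda\cdot\begin{cases}nv/\delta,&\delta\ge nv,\\[2pt]
1+\sqrt{nv/(\delta L)},&v\le\delta\le nv,\\[2pt]
\sqrt{n/L}\cdot\big(1+\ln(v/\delta)\big),&\delta\le v.\end{cases}$$
Take $v$ small, $\delta=v^2$, and $n$ large. By item (b), some such $f$ deviates by $\Omega(\lambda\sqrt{nL})$ with probability more than $\delta$. If Theorem~\ref{thm:NS} held under the averaged form of~(\ref{eq:head}), then $\eps=\Theta(\sqrt{L/(nv)})$ and $\Delta=\delta\eps\tau/14$ would bound this deviation by $O(\lambda\sqrt{vnL})$. Letting $v\to0$ shows that the averaged statement is false, whatever its constants.

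Part~2 says what can be kept. For example, if $|\partial_if|\le\lambda$ almost surely and $\E[\sigma_i^p]\le\bar\sigma^p$ for some $p>2$, then with probability $1-\delta$ the deviation above the mean is $O_p\big(\lambda L+\bar\sigma(n/\delta)^{1/p}+\bar\sigma\delta^{-1/p}\sqrt{n/L}\big)$.

\section{Constructing Functions That Attain the Bound}\label{sec:lower}

In this section we prove item (b) by matching $\Phi_1$, $\Phi_2$, and $\Phi_3$ separately. Two of the constructions take a maximum of independent copies of a sum, a device also used in the amplification arguments of~\cite{BNSSSU16,NS17}.

\begin{claim}\label{claim:amplify}
Let $Z$ be a bounded random variable, let $M(\gamma)=\E[e^{\gamma Z}]$, and let $\beta>0$ satisfy $M(\beta/4)^4\le\delta^4M(\beta/2)^2$. Then there are $T\in\R$ and an integer $N\ge1$ such that independent copies $Z_1,\dots,Z_N$ of $Z$ satisfy
$$\Pr\Big[\max_{k\in[N]}Z_k\ge T\Big]>\delta,\qquad\text{and}\qquad N\cdot\Pr[Z\ge T-x]\le3\delta e^{\beta x}\quad\text{for all }x\in\R.$$
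\end{claim}

\begin{proof}
The function $t\mapsto e^{\beta t}\Pr[Z\ge t]$ is upper semicontinuous and tends to zero at $\pm\infty$. Let it attain its maximum $R>0$ at $T$, and put $u=\Pr[Z\ge T]$. Then $\Pr[Z\ge T-x]\le ue^{\beta x}$ for all $x$. Moreover,
$$M(\beta/2)\le\int_0^\infty\min\{1,R/y^2\}\dd y=2\sqrt R,\qquad u\le M(\beta/4)e^{-\beta T/4}=M(\beta/4)(u/R)^{1/4}.$$
So $u^3\le4M(\beta/4)^4/M(\beta/2)^2\le4\delta^4$, and in particular $u\le\delta$. Take $N=\lceil2\delta/u\rceil$. Then $Nu\le3\delta$, and $1-(1-u)^N\ge1-e^{-2\delta}>\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1(b)]
Each construction gives a symmetric function $f$ and a number $a$ with
\begin{equation}\label{eq:goal}
0\le f\le a,\qquad\Pr[f=a]>\delta,\qquad\Pr[f>0]\le1/2,
\end{equation}
such that $f/K$ is $\Lambda$-sensitive for a universal constant $K$. Then $f/K$ exceeds its mean by at least $a/(2K)$ with probability more than $\delta$. Write $|\{\Lambda>s\}|$ for Lebesgue measure. Integrating over $s$ shows that for $K\ge1$,
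\begin{equation}\label{eq:criterion}
\Pr[|\partial_if|>s]\le K\cdot|\{\Lambda>s\}|\ \text{ for all }s\ge0\quad\Longrightarrow\quad f/K\text{ is $\Lambda$-sensitive}.
\end{equation}

\medskip\noindent\emph{The first term.}
Let the examples be bits that equal $1$ with probability $2\delta/n$. Let $a=\Phi_1$ and $f=a\cdot\max_ix_i$. Then $1-e^{-2\delta}\le\Pr[\max_ix_i=1]\le2\delta$, so~(\ref{eq:goal}) holds. Since $\Pr[\partial_if\ne0]\le4\delta/n$, Jensen's inequality gives
$$\E\big[(|\partial_if|/4-s)_+\big]\le\frac\delta n(a-s)_+\le\int_0^{\delta/n}(\Lambda(u)-s)_+\dd u.$$
Thus $f/4$ is $\Lambda$-sensitive.

In the other two constructions, each example is a vector $x_i=(W_{i,1},\dots,W_{i,N})$ of independent copies of a variable $W$, and $Z_k=\sum_iW_{i,k}$. The numbers $N$ and $T$ come from Claim~\ref{claim:amplify}, applied to a sum $Z$ of $n$ copies of $W$.

\medskip\noindent\emph{The second term.}
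We may assume that $\Phi_2>9\Phi_1$, since otherwise the first construction already matches $\Phi_2$. Let $W=\pm\Lambda(\delta\max\{U,1/n\})$, with $U$ uniform on $(0,1]$ and an independent uniform sign. Put $v=n\E[W^2]\ge L\Phi_2^2$, $\beta=9\sqrt{L/v}$, and $a=1/\beta$. Then
$$a\ge\Phi_2/9>\Phi_1\ge|W|.$$
We have $1+x^2/2\le\cosh x\le1+0.6x^2$ for $|x|\le1/2$, and $1+x\ge e^{0.8x}$ for $0\le x\le1/8$. It follows that $e^{0.4\gamma^2v}\le M(\gamma)\le e^{0.6\gamma^2v}$ for $0\le\gamma\le\beta/2$. Hence $M(\beta/4)^4/M(\beta/2)^2\le e^{-\beta^2v/20}\le\delta^4$, and the claim applies. Define
$$f=\max_{k\in[N]}\ \min\big\{a,\ (Z_k-T+a)_+\big\}.$$
Then~(\ref{eq:goal}) holds, as $\Pr[f>0]\le3e\delta\le1/2$.

If $|\partial_if|>s$, then two things happen for some $k$: the old or the new value of $W_{i,k}$ exceeds $s/2$ in absolute value, and $Z_k-W_{i,k}\ge T-2a$. These events are independent, and the second implies $Z_k\ge T-3a$. Therefore
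$$\Pr[|\partial_if|>s]\le2\Pr[|W|>s/2]\cdot3e^3\delta\le6e^3\cdot|\{\Lambda>s/2\}|.$$
By~(\ref{eq:criterion}) applied to $f/2$, the function $f/(12e^3)$ is $\Lambda$-sensitive.

\medskip\noindent\emph{The third term.}
Define $\beta>0$ by $\cosh(\beta/8)=e^\theta$. Then $\beta/8=\theta+\ln(1+\sqrt{1-e^{-2\theta}})\le\theta+\sqrt{2\theta}$. Let $W$ be a bit that equals $1$ with probability $1/(1+e^{\beta/4})$. We have $M(\beta/4)=e^{n\beta/8}\cosh(\beta/8)^{-n}=\delta e^{n\beta/8}$ and $M(\beta/2)=e^{n\beta/4}$, so the claim applies. Let $m$ be the largest integer with $\delta e^{\beta m}\le1/6$, and define
$$f=\sum_{j=0}^m\Lambda(\delta e^{\beta j})\cdot\1\Big\{\max_kZ_k\ge T-j\Big\},\qquad a=\sum_{j=0}^m\Lambda(\delta e^{\beta j}).$$
Again~(\ref{eq:goal}) holds, as $\Pr[f>0]\le3\delta e^{\beta m}\le1/2$.

Resampling one example moves $\max_kZ_k$ by at most $1$, so it changes at most one of the indicators. Given $s\ge0$, let $j\le m$ be the largest index with $\Lambda(\delta e^{\beta j})>s$. (If there is none, then $|\partial_if|\le s$.) The event $|\partial_if|>s$ forces $\max_kZ_k\ge T-j$ before or after the resampling. Its probability is thus at most $6\delta e^{\beta j}\le6\,|\{\Lambda>s\}|$, and $f/6$ is $\Lambda$-sensitive by~(\ref{eq:criterion}). Finally, since $\Lambda$ is nonincreasing and $\delta\le1/20$,
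$$a\ge\frac1\beta\int_\delta^{1/6}\frac{\Lambda(u)}u\dd u\ge\frac1{3\beta}\int_\delta^1\frac{\Lambda(u)}u\dd u\gtrsim\Phi_3.$$
The construction for the largest of the three terms proves item (b).
\end{proof}

\appendix

\section{Concentration Bounds via Resampling -- Missing Details}

\subsection{Random Subset Sums}\label{sec:subsets}

\begin{proof}[Proof of Claim~\ref{claim:subsets}]
Let $\rho_i=(1+\ell_i)/2$, $t_i=\frac12\ln\ell_i$, and $Q=\sum_i\ln\cosh t_i\ge0$. Since $\ln\rho_i=t_i+\ln\cosh t_i$, we have $\sum_i\ln\rho_i=L/2+Q$.

We first bound the loss from truncating at $\kappa$. If $\ln\rho_i>\kappa$ then $\ell_i>15$, and hence $\rho_i\le(\sqrt{\ell_i}-1)^2$. For such $i$,
$$\ln\rho_i-\kappa\le\rho_ie^{-\kappa}\le\frac{(\sqrt{\ell_i}-1)^2}{8\Gamma}.$$
These losses sum to at most $L/8$, so $\sum_ik_i\ge3L/8+Q$.

Next, $\rho_i$ lies between $1$ and $\ell_i$, so $|k_i|\le2|t_i|$. Also $|k_i|\le\kappa$, because $\rho_i\ge1/2$ and $\kappa\ge\ln8>2$. Using $\ln\cosh t\ge\frac13\min\{t^2,|t|\}$, we get
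$$\sum_ik_i^2\le2\kappa\sum_i\min\{t_i^2,|t_i|\}\le6\kappa Q.$$

The set $I_j$ is a sample without replacement. So $\sum_{i\in I_j}k_i$ has mean at least $\frac jn(3L/8+Q)$ and variance at most $\frac jn\cdot6\kappa Q$. By Chebyshev's inequality and $(L/4+Q)^2\ge LQ$,
$$\Pr_\pi\bigg[\sum_{i\in I_j}k_i<\frac{\theta j}8\bigg]\le\frac{6\kappa Q}{\frac jn(L/4+Q)^2}\le\frac{6\kappa}{\theta j}.$$
Over the powers of two with $\theta j\ge24\kappa$, these probabilities sum to at most $\frac14+\frac18+\dots=\frac12$.
\end{proof}

\subsection{Removing the Worst-Case Condition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
The derivation of~(\ref{eq:master}) used only the integrability of $f$. We apply it with $s=\lambda$. By Jensen's inequality and~(\ref{eq:tail}), the first two terms on its right side sum to at most $\lambda+n\Delta/\delta$. For the last term, let
$$H_i=\E_z\big[\partial_if\cdot\1\{|\partial_if|\le\lambda\}\big].$$
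Then $|H_i|\le\lambda$, $P_i[H_i^2]\le\sigma_i^2$, and $\E|d_i-H_i|\le\Delta$. As $|g_j|\le B$, replacing $d_i$ by $H_i$ in that term costs at most $Bn\Delta=48n\Delta/\delta$. We split what remains according to the event $F_j=\{G_{j-1}>rG_j\}$.

\medskip\noindent\emph{On $F_j$.}
The function $y\ln y-y+1$ is nonnegative, and is at least $\frac12(y-1)\ln y$ for $y\ge1$. Apply this with $y=G_{j-1}/G_j$, noting that $G_{j-1}=0$ almost everywhere on $\{G_j=0\}$. We get
$$\frac{\ln r}2\sum_j\E[|g_j|\1_{F_j}]\le\sum_j\E\Big[G_{j-1}\ln\frac{G_{j-1}}{G_j}-g_j\Big]=\E[G_0\ln G_0]-G_n\ln G_n\le\ln B+1\le3L.$$
So these events contribute at most $6\lambda L/\ln r$.

\medskip\noindent\emph{Off $F_j$.}
Write $i=\pi(j)$, and define $\xi_j\ge0$ by $\xi_j^2=\frac1{2r}P_i[g_j^2\1_{F_j^c}]$. Cauchy--Schwarz in the entry $x_i$ gives
$$\E\big[|g_jH_i|\1_{F_j^c}\big]\le\sqrt{2r}\cdot\E[\xi_j\sigma_i].$$
We check~(\ref{eq:admissible}) with $w_j=G_j$, which does not depend on $x_i$. Off $F_j$ we have $|g_j|\le\hat G_j\le rG_j$. Together with $P_i|g_j|\le2G_j$, this gives $\xi_j\le G_j$. It also gives
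$$\E\bigg[\frac{\xi_j^2}{G_j+\eta}\bigg]=\E\bigg[\frac{g_j^2\1_{F_j^c}}{2r(G_j+\eta)}\bigg]\le\E\bigg[\frac{g_j^2}{\hat G_j+\eta}\bigg].$$
By Lemma~\ref{lem:expectation} with $\zeta_i=\sigma_i$, this part contributes $O(\sqrt r\cdot\Phi(\Sigma,\delta))$. Adding the contributions bounds $t$ as required.
\end{proof}

\subsection{Recovering Theorem~\ref{thm:NS}}\label{sec:recover}

Under~(\ref{eq:head}) we have $\sigma_i^2\le\lambda\tau$. So part~2 applies with $\Sigma\equiv\sqrt{\lambda\tau}$, for which $\Phi(\Sigma,\delta)\lesssim\sqrt{n\lambda\tau L}$. Take $\delta=\Delta/(2\eps\tau)$, which is at most $1/28$ unless the conclusion of Theorem~\ref{thm:NS} is trivial.

If $\eps\le1$, the assumption on $n$ gives $\lambda L\lesssim\eps^2\tau n$, and with $r=2$ every term in part~2 is $O(\eps\tau n)$. If $\eps>1$ and $\Delta\le\tau/3$, take $r=1+\sqrt\eps$. The assumption on $n$ now gives $\lambda\lesssim\eps\tau n$ and $\lambda L\lesssim\eps\tau n\ln r$, and again every term is $O(\eps\tau n)$. Finally, if $\Delta>\tau/3$, then $\E|f(S)-f(\DDD^n)|\le n(\tau+\Delta)\le4n\Delta$, and Markov's inequality suffices.

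\end{document}
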